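# Stability of nonunique Lagrange multipliers under all smooth perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strict local minimizer of a nonlinear program with $C^2$ data, at which the Jacobian of the active constraints has rank deficiency $\kappa\ge1$. We ask when a given Lagrange multiplier is approximated by multipliers at the solutions of all $C^2$-close problems, solutions being minimizers over a fixed neighborhood. No constraint qualification and no second-order sufficient condition is assumed. We prove that this happens if and only if the Hessian of the Lagrangian is positive semidefinite on the kernel of the Jacobian for the given multiplier, and has at least $\kappa$ negative eigenvalues there for every other multiplier. In particular, the multiplier need not be unique. The same condition characterizes strict differentiability of the optimal value, with the classical formula for its gradient, under all $C^2$ parameterizations. If some multiplier has a positive semidefinite Hessian on the kernel, we also determine all compact convex sets of multipliers that survive every perturbation.

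**Key words:** KKT system, Nonunique multipliers, Stability, Optimal value function, Index of a quadratic form

**AMS subject classifications:** 90C30, 90C31

## 1. Introduction

Let $f:\mathbf R^n\to\mathbf R$ and $G:\mathbf R^n\to\mathbf R^m$ be twice continuously differentiable, and let $K=\{0\}^l\times\mathbf R_+^{m-l}$. We study the problem

$$\text{minimize } f(x)\quad\text{subject to } G(x)\in K. \tag{1.1}$$

With $L(x,\mu)=f(x)-\langle\mu,G(x)\rangle$ and $K^*=\mathbf R^l\times\mathbf R_+^{m-l}$, its Karush–Kuhn–Tucker (KKT) system is

$$\frac{\partial L}{\partial x}(x,\mu)=0,\quad G(x)\in K,\quad \mu\in K^*,\quad\langle\mu,G(x)\rangle=0. \tag{1.2}$$

Throughout, $\bar x$ is a strict local minimizer of (1.1), and $U$ is a closed ball centered at $\bar x$ in which it is the only minimizer of $f$ over the feasible points. Inactive constraints can be discarded after shrinking $U$, so we assume that $G(\bar x)=0$. The set of multipliers associated with $\bar x$ is denoted by $\mathcal M$.

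A *perturbed problem* is a pair $P=(\tilde f,\tilde G)$ of class $C^2$ on $U$, with Lagrangian $\tilde L$. Its *solutions* are the global minimizers of $\tilde f$ on $\{x\in U\mid\tilde G(x)\in K\}$, and $v(P)$ is its optimal value. As in [13], the distance from $P$ to the base problem $\bar P=(f,G)$ is measured in the norm of $C^2(U)$.

**Definition 1.1.** *A nonempty compact set $N\subset\mathbf R^m$ is called stable if for every $\varepsilon>0$ there is $\delta>0$ such that each problem $P$ with $\|P-\bar P\|<\delta$ has a solution $x$, with an associated multiplier $\mu$, satisfying*

$$\|x-\bar x\|\le\varepsilon,\qquad \operatorname{dist}(\mu,N)\le\varepsilon.$$

*A multiplier $\bar\mu$ is called stable if $\{\bar\mu\}$ is stable.*

Every solution $x$ of $P$ then has this property. Indeed, adding a small term $\tau\|\cdot-x\|^2$ to $\tilde f$ makes $x$ the only solution and does not change its multipliers.

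Multipliers also serve as marginal values. A *parameterization* of (1.1) is a pair $(f(\sigma,x),G(\sigma,x))$, of class $C^2$ in $(\sigma,x)\in\mathbf R^s\times\mathbf R^n$, which coincides with $\bar P$ at $\sigma=\bar\sigma$. We write $L(\sigma,x,\mu)$ and $v(\sigma)$ for its Lagrangian and optimal value.

**Definition 1.2.** *A nonempty compact set $N\subset\mathbf R^m$ controls the optimal value if, for every parameterization, $v$ is finite near $\bar\sigma$ and*

$$v(\sigma')-v(\sigma)\le\max_{\mu\in N}\Big\langle\frac{\partial L}{\partial\sigma}(\bar\sigma,\bar x,\mu),\sigma'-\sigma\Big\rangle+o(\|\sigma'-\sigma\|)\quad\text{as }\sigma,\sigma'\to\bar\sigma. \tag{1.3}$$

Inequality (1.3) expresses Lipschitz continuity of $v$ together with an estimate of its Clarke subdifferential. For $N=\{\bar\mu\}$ it is the envelope theorem: $v$ is strictly differentiable at $\bar\sigma$, with gradient $\frac{\partial L}{\partial\sigma}(\bar\sigma,\bar x,\bar\mu)$.

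Under the Mangasarian–Fromovitz constraint qualification, the whole set $\mathcal M$ has both properties [15, 7]. Hence a unique multiplier is stable (see [14] for uniqueness). Lipschitzian forms of primal-dual stability are also well understood, and for (1.1) they force linear independence of the active gradients [6, 4].

Much less is known about an individual multiplier that is not unique. Izmailov and Solodov [12] gave conditions for such a multiplier to generate a differentiable arc of KKT points under a perturbation in a given direction. By their Lemma 4.1, the multiplier must solve a linear program depending on the direction. Such arcs therefore cannot exist for all directions of right-hand side perturbation. It was later found that critical multipliers can survive large classes of perturbations at a square-root rate [10, 11]. We know of no earlier result deciding whether a nonunique multiplier can survive all perturbations.

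We show that it can, and Theorem 3.2 gives a necessary and sufficient condition in terms of second derivatives at $\bar x$. Section 2 proves, under a second-order weakening of the Mangasarian–Fromovitz condition, that a certain subset $\mathcal M_*$ of $\mathcal M$ is stable and controls the optimal value. Section 3 contains the converse results, and Section 4 gives examples. The converse results concern multipliers at solutions of perturbed problems. We do not characterize persistence through other KKT points.

Sets of multipliers defined by the index of the Hessian, and their construction by penalization, come from the theory of abnormal problems [2]. Second-order conditions were used to sharpen estimates of marginal values in [17]. The usual limiting argument bounds the index by the rank deficiency. For the unperturbed problem, it is known that such bounds can be lowered by one [3]; a related fact for quadratic problems with two constraints appears in [18]. Our contribution is that the lowered bound holds for the limits of multipliers under arbitrary perturbations, and that it is the exact threshold for stability.

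We use the following notation:

$$T=\ker G'(\bar x),\qquad Y=(\operatorname{im}G'(\bar x))^\perp,\qquad \kappa=\dim Y=m-\operatorname{rank}G'(\bar x).$$

The case $\kappa=0$ is classical, and **we assume that $\kappa\ge1$**. We denote by $H(\mu)$ and $H_0(\eta)$ the restrictions to $T$ of the quadratic forms $\frac{\partial^2L}{\partial x^2}(\bar x,\mu)$ and $-\langle\eta,G''(\bar x)[\cdot,\cdot]\rangle$. The number of negative eigenvalues of a form $H$, counted with multiplicity, is $\operatorname{ind}H$. Finally,

$$\mathcal M_*=\{\mu\in\mathcal M\mid\operatorname{ind}H(\mu)<\kappa\},\qquad \mathcal A=(K^*\cap Y)\setminus\{0\}. \tag{1.4}$$

The following conditions will be imposed only where stated.

- The *Mangasarian–Fromovitz constraint qualification* (MFCQ): $\mathcal A=\emptyset$.
- The *index condition* (IC): $\operatorname{ind}H_0(\eta)\ge\kappa$ for all $\eta\in\mathcal A$. It follows from MFCQ. For equality constraints, it is the sufficient condition for local openness in [1, Chapter 20].
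- The *weak second-order condition* (WSOC): $H(\mu^0)$ is positive semidefinite for some $\mu^0\in\mathcal M$. It holds whenever some multiplier satisfies the standard second-order sufficient condition.

In the proofs we take $\bar x=0$ and $f(0)=0$.

## 2. Existence of multipliers under smooth perturbations

For a problem $P$ and $\rho>0$, let

$$\Theta_\rho(x)=\tilde f(x)+\frac\rho2\operatorname{dist}(\tilde G(x),K)^2,\qquad v_\rho(P)=\min_U\Theta_\rho.$$

By compactness, $v_\rho(P)$ increases to $v(P)$ as $\rho\to\infty$. We call $(x,\mu)$ a *penalty pair* if $x$ minimizes $\Theta_\rho$ on $U$ and $\mu=\rho(s-\tilde G(x))$, where $s$ is the projection of $\tilde G(x)$ onto $K$. Then $\mu\in K^*$ and $\langle\mu,s\rangle=0$. Since $\operatorname{dist}(\tilde G(y),K)\le\|\tilde G(y)-s\|$, expanding the square gives

$$\tilde L(y,\mu)+\frac\rho2\|\tilde G(y)-\tilde G(x)\|^2\ge\tilde L(x,\mu)\qquad\forall\,y\in U. \tag{2.1}$$

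In particular, if $x$ is interior to $U$, then

$$\frac{\partial\tilde L}{\partial x}(x,\mu)=0,\qquad\frac{\partial^2\tilde L}{\partial x^2}(x,\mu)[u,u]\ge0\quad\forall\,u\in\ker\tilde G'(x). \tag{2.2}$$

Passing to the limit in (2.2) only bounds the index by $\kappa$. The next lemma gains one unit by using the global inequality (2.1).

**Lemma 2.1.** *Let $P_k=(f_k,G_k)\to\bar P$, and let $(x_k,\mu_k)$ be penalty pairs of $P_k$, with arbitrary penalty parameters. Suppose that $x_k\to\bar x$ and $(1,\mu_k)/\|(1,\mu_k)\|\to(\lambda_0,\lambda)$. If the form*

$$B=\lambda_0f''(\bar x)-\langle\lambda,G''(\bar x)[\cdot,\cdot]\rangle$$

*is negative definite on a $\kappa$-dimensional subspace $W\subset T$, then $G''(\bar x)[\xi,\xi]\in\operatorname{im}G'(\bar x)$ for some $\xi\in W\setminus\{0\}$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $Y$. Suppose that $Q(w)=\frac12\Pi G''(0)[w,w]$ has no zeros in $W\setminus\{0\}$. The space $X=W\oplus T^\perp$ has dimension $m$. For $u=w+z$ with $w\in W$ and $z\in T^\perp$, set

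$$g(u)=G'(0)z+Q(w).$$

Suppose that $u\in X$ is small and $(1-\theta)g(u)+\theta G(u)=0$ for some $\theta\in[0,1]$. Projecting onto $\operatorname{im}G'(0)$ gives $z=O(\|u\|^2)$. Projecting onto $Y$ then gives $Q(w)=o(\|w\|^2)$, uniformly in $\theta$. Hence $u=0$.

Thus, on a small closed ball $D\subset X$, the origin is the only zero of $G$, and $G$ and $g$ have the same Brouwer degree. Up to sign, this is the degree of $Q:W\to Y$. It is even, because the preimages of a nonzero regular value of $Q$ occur in pairs $\pm w$.

The mappings $g_k(u)=G_k(x_k+u)-G_k(x_k)$ converge to $G$ uniformly on $D$. For large $k$ they therefore have even degree on $D$, and their zeros tend to $0$.

The derivative $g_k'(0):X\to\mathbf R^m$ is nonsingular for large $k$. Otherwise, unit vectors in the kernels would accumulate at some $u\in X\cap T=W$, and (2.2) would give $B[u,u]\ge0$. So the zero of $g_k$ at the origin has local degree $\pm1$, and $g_k$ must have another zero $u_k\in D$.

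We have $u_k\to0$. Since $g_k(u_k)=0$, a subsequence of $u_k/\|u_k\|$ converges to a unit vector $u\in W$. Take $y=x_k+u_k$ in (2.1). The penalty term vanishes. Dividing by $\|(1,\mu_k)\|\,\|u_k\|^2$ and using Taylor's formula and (2.2), we obtain $B[u,u]\ge0$, a contradiction. $\square$

**Theorem 2.1.** *If the strict local minimizer $\bar x$ satisfies IC, then $\mathcal M_*$ is nonempty, compact and stable, and it controls the optimal value.*

*Proof. Step 1: penalty multipliers are bounded.* Consider sequences as in Lemma 2.1, and suppose that $\lambda_0=0$. Then $\lambda\in\mathcal A$ by (2.2), and IC provides a subspace $W$ as in the lemma. The resulting vector $\xi\in W\setminus\{0\}$ satisfies $B[\xi,\xi]=0$, because $\lambda\in Y$. This is impossible. Hence there are $r_0,C>0$ such that, for all $P$ near $\bar P$ and all $\rho>0$, every penalty pair with $\|x\|\le r_0$ satisfies $\|\mu\|\le C$. If such a pair exists, evaluating $\Theta_{2\rho}$ at $x$ gives

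$$v_{2\rho}(P)\le v_\rho(P)+\frac{C^2}{2\rho}. \tag{2.3}$$

*Step 2: penalty minimizers stay near $\bar x$.* Fix a small $r\in(0,r_0]$, and let $U_r=\{x\in U\mid\|x\|\ge r\}$. Since $0$ is the only solution of $\bar P$, there is $\gamma>0$ such that the base problem satisfies $\Theta_{\rho_0}\ge3\gamma$ on $U_r$ for all large $\rho_0$. Fix such a $\rho_0\ge C^2/\gamma$. For all $P$ close enough to $\bar P$,

$$v_{\rho_0}(P)\le\gamma,\qquad\Theta_\rho>2\gamma\ \text{ on }U_r\quad\forall\,\rho\ge\rho_0.$$

Put $\rho_j=2^j\rho_0$. By (2.3) and induction on $j$,

$$v_{\rho_j}(P)\le v_{\rho_0}(P)+\sum_{i<j}\frac{C^2}{2\rho_i}\le v_{\rho_0}(P)+\frac{C^2}{\rho_0}\le2\gamma,$$

and all minimizers of $\Theta_{\rho_j}$ satisfy $\|x\|<r$. In particular, $v(P)$ is finite. For $P=\bar P$, letting $j\to\infty$ also yields

$$v_\rho(\bar P)\ge-C^2/\rho\quad\text{for all large }\rho. \tag{2.4}$$

*Step 3: limits of penalty multipliers belong to $\mathcal M_*$.* Let $(x_k,\mu_k)\to(0,\mu)$ be penalty pairs of problems $P_k\to\bar P$. Then $\mu\in\mathcal M$. If $\operatorname{ind}H(\mu)\ge\kappa$, Lemma 2.1 gives $\xi\in T$ and $\zeta\in\mathbf R^n$ such that

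$$H(\mu)[\xi,\xi]<0,\qquad G'(0)\zeta+\tfrac12G''(0)[\xi,\xi]=0.$$

Along $x(t)=t\xi+t^2\zeta$ we have $G(x(t))=o(t^2)$ and $f(x(t))=\frac{t^2}2H(\mu)[\xi,\xi]+o(t^2)$. Using (2.4) with $\rho=a/t^2$, we get $\frac12H(\mu)[\xi,\xi]\ge-C^2/a$ for every $a>0$, a contradiction. Thus $\mu\in\mathcal M_*$.

Steps 1–3, applied to $\bar P$, show that $\mathcal M_*\ne\emptyset$. The condition $\operatorname{ind}H<\kappa$ is closed, so $\mathcal M_*$ is closed. An unbounded sequence in $\mathcal M_*$ would, after normalization, produce $\eta\in\mathcal A$ violating IC. Hence $\mathcal M_*$ is compact.

*Step 4: conclusion.* By Steps 1–3, for each small $\varepsilon>0$ there are $\delta,\rho_0>0$ such that all penalty pairs with $\|P-\bar P\|<\delta$ and $\rho=\rho_j$, $j\ge0$, satisfy

$$\|x\|\le\varepsilon,\qquad\operatorname{dist}(\mu,\mathcal M_*)\le\varepsilon. \tag{2.5}$$

Fix $P$ and let $j\to\infty$. Any accumulation point of these pairs consists of a solution of $P$ and an associated multiplier. This proves stability.

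Now take a parameterization. By Danskin's theorem, $v_{\rho_j}(\sigma)$ is locally Lipschitz, and its derivative in a direction $d$ is the minimum of $\langle\frac{\partial L}{\partial\sigma}(\sigma,x,\mu),d\rangle$ over the penalty pairs. By (2.5), for every $\varepsilon'>0$ we can choose $\rho_0$ and a ball around $\bar\sigma$ on which this derivative is at most

$$\max_{\mu\in\mathcal M_*}\Big\langle\frac{\partial L}{\partial\sigma}(\bar\sigma,\bar x,\mu),d\Big\rangle+\varepsilon'\|d\|$$

for all $j$. Integrating along segments and letting $j\to\infty$, we obtain (1.3). $\square$

## 3. Exactness of the estimate and stability of a given multiplier

We first realize the elements of $\mathcal M_*$ as multipliers of nearby problems at which a global augmented Lagrangian inequality holds.

Let $P$ satisfy $\tilde f(0)=0$ and $\tilde G(0)=0$. We call a multiplier $\mu$ of $P$ at $0$ *firm* if, for some $\rho>0$,

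$$\tilde f(x)-\langle\mu,b\rangle+\rho\|b\|^2\ge\|x\|^2/\rho\quad\text{whenever }x\in U,\ \tilde G(x)-b\in K. \tag{3.1}$$

In that case $0$ is the only solution of $P$. The first assertion below is a version of a classical fact [16].

**Lemma 3.1.** *Let $P$ be as above, and let $\mu$ be a multiplier at $0$.*

*(a) Suppose that $0$ is the only solution of $P$, that $\mu_i>0$ for all $i>l$, and that $\frac{\partial^2\tilde L}{\partial x^2}(0,\mu)$ is positive definite on $\ker\tilde G'(0)$. Then $\mu$ is firm.*

*(b) If $\mu$ is firm for $P$, then it is firm for $(\tilde f(x)+\langle\mu,Ex\rangle,\ \tilde G(x)+Ex)$ for every sufficiently small $m\times n$ matrix $E$.*

*Proof.* (a) Suppose that $(x_k,b_k)$ violates (3.1) with $\rho=k$. Then $b_k\to0$, and $x_k\to0$ by uniqueness of the solution. With $s_k=\tilde G(x_k)-b_k\in K$, we have

$$\tilde L(x_k,\mu)+\langle\mu,s_k\rangle+k\|b_k\|^2<\|x_k\|^2/k.$$

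It follows that $x_k\ne0$, $s_k=O(\|x_k\|^2)$ and $b_k=o(\|x_k\|)$. Any accumulation point of $x_k/\|x_k\|$ therefore lies in $\ker\tilde G'(0)$, and the Hessian is nonpositive at it. This contradicts the assumption.

(b) Apply (3.1) with $b-Ex$ in place of $b$. If $\|E\|\le1/(2\rho)$, this gives (3.1) for the new problem with $2\rho$ in place of $\rho$. $\square$

Let $e\in\mathbf R^m$ have components $0$ for $i\le l$ and $1$ for $i>l$. Under WSOC, consider the parameterization $P(\tau,E,b)$ given by

$$\begin{aligned}\tilde f(x)&=f(x)+\tau\big(\langle e,G(x)\rangle+\|x\|^2\big)+\langle\mu^0+\tau e,Ex\rangle,\\ \tilde G(x)&=G(x)+Ex-b.\end{aligned} \tag{3.2}$$

**Lemma 3.2.** *Assume WSOC, and let $\tau>0$.*

*(a) For all sufficiently small $E$, the following holds. If $\mu\in\mathcal M$, $E^T(\mu-\mu^0)=0$, and $\frac{\partial^2L}{\partial x^2}(0,\mu)$ is positive semidefinite on $\ker(G'(0)+E)$, then $\mu+\tau e$ is firm for $P(\tau,E,0)$.*

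*(b) For every $\mu\in\mathcal M_*$, there are arbitrarily small $E$ such that $\mu+\tau e$ is firm for $P(\tau,E,0)$.*

*Proof.* (a) By Lemma 3.1(a), $\mu^0+\tau e$ is firm for $P(\tau,0,0)$. By Lemma 3.1(b), the origin is then the only solution of $P(\tau,E,0)$ for all small $E$. If $E^T(\mu-\mu^0)=0$, the Lagrangian of this problem at $\mu+\tau e$ equals $L(x,\mu)+\tau\|x\|^2$. So Lemma 3.1(a) applies again.

(b) Let $W\subset T$ be spanned by the eigenvectors of $H(\mu)$ with negative eigenvalues. Then

$$\dim W\le\kappa-1\le\dim\big(Y\cap(\mu-\mu^0)^\perp\big).$$

Choose a small $E$ that vanishes on $W^\perp$ and maps $W$ injectively into $Y\cap(\mu-\mu^0)^\perp$. The ranges of $G'(0)$ and $E$ are orthogonal, so $\ker(G'(0)+E)=T\cap W^\perp$. Now apply (a). $\square$

The next lemma is needed only when $m>n$. It plays the role of the linear programming test in [12, Lemma 4.1], but does not require the solution arc to be Lipschitzian; compare the expansions of the optimal value in [8, 5]. We use the trapezoidal formula

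$$\ell(x)-\ell(0)=\tfrac12\langle\ell'(x)+\ell'(0),x\rangle+o(\|x\|^2), \tag{3.3}$$

which holds uniformly for $\ell$ in a bounded subset of a finite-dimensional space of $C^2$ functions.

**Lemma 3.3.** *Let $N$ be stable, and let $\varepsilon,\delta$ be as in Definition 1.1. Let $\mu$ be firm for a problem $P$ with $\|P-\bar P\|<\delta$. If the problems $(\tilde f,\tilde G-tb)$ have feasible points tending to $0$ as $t\to0+$, then*

$$\langle\mu,b\rangle\le\max_{\nu\in N}\langle\nu,b\rangle+\varepsilon\|b\|. \tag{3.4}$$

*Proof.* For small $t>0$, these problems have solutions $x_t$ with multipliers $\mu_t$ such that $\operatorname{dist}(\mu_t,N)\le\varepsilon$. The feasibility assumption and (3.1) imply that $x_t\to0$. Pass to a sequence along which $\mu_t\to\mu^*$. Then $\mu^*$ is a multiplier of $P$ at $0$.

Let $s_t=\tilde G(x_t)-tb$. For small $t$, every nonzero component of $\mu^*$ is nonzero in $\mu_t$. Hence $\langle\mu_t,s_t\rangle=\langle\mu^*,s_t\rangle=0$. Apply (3.3) to $\tilde L(\cdot,\mu_t)$ and use $\tilde G'(0)x_t=s_t+tb+O(\|x_t\|^2)$:

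$$\tilde f(x_t)-t\langle\mu_t,b\rangle=\tfrac12\langle\mu^*-\mu_t,\tilde G'(0)x_t\rangle+o(\|x_t\|^2)=o(t+\|x_t\|^2).$$

Together with (3.1), this gives

$$t\langle\mu-\mu_t,b\rangle+\|x_t\|^2/\rho\le o(t+\|x_t\|^2).$$

Therefore $\langle\mu,b\rangle\le\langle\mu^*,b\rangle$, and (3.4) follows. $\square$

By the implicit function theorem, the feasibility assumption holds under *Gollan's condition* [9]: the first $l$ rows of $\tilde G'(0)$ are linearly independent, and $\tilde G'(0)h-b$ lies in the relative interior of $K$ for some $h$. MFCQ implies this condition for every $b$.

**Theorem 3.1.** *Let the strict local minimizer $\bar x$ satisfy WSOC. For a nonempty compact convex set $N\subset\mathbf R^m$, the following are equivalent:*

*(a) $N$ is stable;*

*(b) $N$ controls the optimal value;*

*(c) $\mathcal M_*\subset N$.*

*If $m\le n$, then (a) and (c) are equivalent for every nonempty compact $N$. For any $m$, a compact stable set exists if and only if IC holds.*

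*Proof.* (c) $\Rightarrow$ (a), (b). Suppose that $\eta\in\mathcal A$ violates IC. Then $H(\mu^0+t\eta)=H(\mu^0)+tH_0(\eta)$ has index less than $\kappa$ for all $t\ge0$, so $\mathcal M_*$ is unbounded. Thus (c) implies IC, and Theorem 2.1 applies. Convexity is not used here.

(b) $\Rightarrow$ (c). Let $\mu\in\mathcal M_*$. By Lemma 3.2(b), there are $(\tau_k,E_k)\to0$ such that $\mu+\tau_ke$ is firm for $P(\tau_k,E_k,0)$, with some constant $\rho_k$. Choose $t_k\to0+$ with $\rho_kt_k\to0$. By (3.1), for every $b$,

$$v(\tau_k,E_k,t_kb)-v(\tau_k,E_k,0)\ge t_k\langle\mu,b\rangle+o(t_k).$$

For the parameterization (3.2), $\frac{\partial L}{\partial\sigma}(0,0,\nu)=(0,0,\nu)$. Hence (1.3) gives $\langle\mu,b\rangle\le\max_{\nu\in N}\langle\nu,b\rangle$ for all $b$, and so $\mu\in N$.

(a) $\Rightarrow$ (c) *for $m\le n$.* Let $\mu\in\mathcal M_*$. Take the problem provided by Lemma 3.2(b), and perturb it as in Lemma 3.1(b) so that its constraint Jacobian at $0$ has rank $m$. The origin is the only solution, and $\mu+\tau e$ is its only multiplier. Such problems exist arbitrarily close to $\bar P$, with $\tau$ arbitrarily small. Hence $\mu\in N$, whether or not $N$ is convex.

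(a) $\Rightarrow$ (c) *for $m>n$.* Let $\mu\in\mathcal M_*$. If MFCQ holds, it also holds for the nearby problems of Lemma 3.2(b), and Lemma 3.3 applies to $\mu+\tau e$ for every $b$. If $T=\{0\}$, we can take $E=0$. The constraints are then those of $\bar P$, so the feasibility assumption of Lemma 3.3 follows from Definition 1.1. In both cases, letting $\varepsilon,\tau\to0$ in (3.4) gives $\mu\in N$.

It remains to show that no compact set $N$ is stable when $m>n$, $T\ne\{0\}$ and $\mathcal A\ne\emptyset$. Suppose that one is, and fix $\varepsilon,\delta$ as in Definition 1.1. We must have $l\le n$. Otherwise the image of $U$ under the equality constraints has measure zero, and arbitrarily small right-hand sides make the problem infeasible. Thus there is at least one inequality constraint. Also, $\kappa=m-n+\dim T\ge2$.

There is $\eta\in\mathcal A$ with $\eta_i=0$ for some $i>l$. Indeed, take $\eta\in\mathcal A$ and $\zeta\in Y$ linearly independent of it. If the last $m-l$ components of $\zeta$ vanish, use $\zeta$. Otherwise, move along the line $\eta+t\zeta$ until one of these components first vanishes.

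Fix a unit vector $h\in T$ and a small $\tau>0$, and let $e^i$ be the $i$-th coordinate vector. Since $\dim\eta^\perp=m-1\ge n$, there are injective matrices $A=G'(0)+E$, with $E$ arbitrarily small, such that

$$\operatorname{im}A\subset\eta^\perp,\qquad Ah=\alpha e^i\quad\text{for some }\alpha>0.$$

By Lemma 3.2(a), $\mu=\mu^0+\tau e+a\eta$ is firm for $P(\tau,E,0)$ for every $a\ge0$. Choose $b$ with $\langle\eta,b\rangle>0$ and, if $l\ge1$, with $b_1\ne0$. Fix $a$ so large that (3.4) fails.

For small $\theta>0$, choose $A'$ close to $A$ such that $A'h=\alpha e^i+\theta(b+e)$ and the first $l$ rows of $A'$ are independent. This is possible because $l\le n$ and, when $l\ge1$, these rows do not all vanish on $h$. By Lemma 3.1(b), $\mu$ is firm for a nearby problem with constraint Jacobian $A'$. This problem satisfies Gollan's condition for $b$, since

$$A'(h/\theta)-b=(\alpha/\theta)e^i+e.$$

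Lemma 3.3 now gives (3.4), a contradiction.

Finally, IC gives a compact stable set by Theorem 2.1. Conversely, the convex hull of a compact stable set is stable. It therefore contains $\mathcal M_*$, which implies IC. $\square$

For a single multiplier, WSOC need not be assumed, because it follows from stability. This yields our main result.

**Theorem 3.2.** *Let $\bar x$ be a strict local minimizer of (1.1), with $C^2$ data and rank deficiency $\kappa\ge1$. For $\bar\mu\in\mathcal M$, the following are equivalent:*

*(a) $\bar\mu$ is stable;*

*(b) for every parameterization, $v$ is strictly differentiable at $\bar\sigma$, with gradient $\frac{\partial L}{\partial\sigma}(\bar\sigma,\bar x,\bar\mu)$;*

*(c) $H(\bar\mu)$ is positive semidefinite, and $\operatorname{ind}H(\mu)\ge\kappa$ for every $\mu\in\mathcal M\setminus\{\bar\mu\}$.*

*Proof.* By Theorem 3.1 with $N=\{\bar\mu\}$, it suffices to show that each of (a) and (b) makes $H(\bar\mu)$ positive semidefinite. Suppose that $H(\bar\mu)[\xi,\xi]<0$ for a unit vector $\xi\in T$. Then there is $c>0$ such that, for small $t>0$,

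$$b_t=G(t\xi)=O(t^2),\qquad L(t\xi,\bar\mu)\le-ct^2. \tag{3.5}$$

For the parameterization $(f,G-b)$, this gives $v(b_t)\le\langle\bar\mu,b_t\rangle-ct^2$, which contradicts (b).

Now assume (a), and take $\varepsilon,\delta$ as in Definition 1.1. Let $\chi$ be a smooth function equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. For $R\ge1$ and $\tau>0$, set

$$\beta_t(x)=\chi\Big(\frac x{Rt}\Big)b_t,\qquad\tilde G=G-\beta_t,\qquad\tilde f=L(\cdot,\bar\mu)+\langle\bar\mu+\tau e,\tilde G\rangle.$$

There is a constant $c_1$, independent of $\varepsilon,\tau,R$ and of small $t$, such that

$$\|\beta_t(x)\|+\|\beta_t'(x)x\|\le c_1t^2,\qquad\|\beta_t'(x)\|\le c_1t,\qquad\|\beta_t''(x)\|\le c_1/R^2. \tag{3.6}$$

Fix $\tau$ small and $R$ large, so that $\tau\|e\|\le\varepsilon$ and this problem is within $\delta$ of $\bar P$ for all small $t$. It has a solution $x_t$ with a multiplier $\mu_t$ such that $\nu_t=\mu_t-\bar\mu-\tau e$ satisfies $\|\nu_t\|\le2\varepsilon$.

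We have $\tilde G(t\xi)=0$, so $\tilde f(x_t)\le-ct^2$ by (3.5). At feasible points outside the support of $\beta_t$, we have $\tilde f\ge f\ge0$. Hence $\|x_t\|\le2Rt$, and consequently

$$0\le\langle\bar\mu+\tau e,\tilde G(x_t)\rangle\le-L(x_t,\bar\mu)=O(t^2).$$

Since $\tilde G(x_t)\in K$ and $\tau>0$, it follows that $\tilde G(x_t)=O(t^2)$. Thus $G'(0)x_t=O(t^2)$, that is, the component of $x_t$ in $T^\perp$ is $O(t^2)$.

Put $\ell_t=L(\cdot,\bar\mu)-\langle\nu_t,G\rangle$, so that $\tilde L(\cdot,\mu_t)=\ell_t+\langle\nu_t,\beta_t\rangle$. The KKT conditions and (3.6) give

$$\ell_t(x_t)\le(-c+2\varepsilon c_1)t^2,\qquad\langle\ell_t'(x_t),x_t\rangle\ge-2\varepsilon c_1t^2,\qquad\ell_t'(x_t)=O(t).$$

The vector $\ell_t'(0)=-G'(0)^T\nu_t$ belongs to $T^\perp$, and it is $O(t)$ by the last estimate. Therefore $\langle\ell_t'(0),x_t\rangle=O(t^3)$. Formula (3.3) now yields

$$\ell_t(x_t)\ge-\varepsilon c_1t^2+o(t^2).$$

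Hence $c\le3\varepsilon c_1$, which is false for small $\varepsilon$. $\square$

Under condition (c), the KKT solution multifunction of every parameterization is lower semicontinuous at $\bar\sigma$ for $(\bar x,\bar\mu)$. The theorem also explains why stable nonunique multipliers do not appear in the usual settings of sensitivity analysis.

**Corollary 3.1.** *In the setting of Theorem 3.2, suppose that $H(\mu)$ is positive definite for some $\mu\in\mathcal M$, or positive semidefinite for all $\mu\in\mathcal M$ (as in convex programming). Then a multiplier is stable if and only if it is unique.*

*Proof.* If the convex set $\mathcal M$ is not a singleton, either assumption gives two multipliers of index zero, so (c) fails for every $\bar\mu$. If $\mathcal M$ is a singleton, then $\mathcal A=\emptyset$ and Theorem 2.1 applies. $\square$

When WSOC fails, Theorem 3.2 shows that no single multiplier is stable, while Theorem 2.1 still provides a stable set under IC. We do not determine the smallest stable sets in that case.

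## 4. Examples

In all the examples, $\bar x=0$. The first one compares stable multipliers with those selected by differentiable KKT arcs.

**Example 4.1.** Let $n=m=2$, $l=0$, $f(x)=x_1$ and $G(x)=(x_1-x_2^4,\ x_1+x_2^2)$. MFCQ holds, $\kappa=1$, $T$ is the $x_2$-axis, and

$$\mathcal M=\{(1-\theta,\theta)\mid\theta\in[0,1]\},\qquad H((1-\theta,\theta))[\xi,\xi]=-2\theta\xi_2^2.$$

By Theorem 3.2, the nonunique multiplier $(1,0)$ is stable.

For the right-hand side $b=(0,t)$, $t>0$, the linear program of [12, Lemma 4.1] selects the other vertex, $(0,1)$. This vertex does generate the KKT arc $x=(t,0)$, but the arc does not consist of minimizers. The solutions satisfy $x_1=x_2^4$ and $x_2^2+x_2^4=t$. Their multipliers have $\theta=2x_2^2/(1+2x_2^2)$, which tends to $0$.

**Example 4.2.** Let $n=2$, $m=l=1$, $f(x)=x_1^2+x_2^4$ and $G(x)=x_1x_2$. Here $G'(0)=0$, MFCQ fails, $\mathcal M=\mathbf R$, and

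$$H(\mu)=\begin{pmatrix}2&-\mu\\-\mu&0\end{pmatrix}.$$

The index is $0$ for $\mu=0$ and $1$ otherwise. Thus $\bar\mu=0$ is stable, and the envelope theorem holds for every parameterization, although the multipliers fill a line.

**Example 4.3.** Let $n=4$, $m=l=2$ and $f(x)=\|x\|^4$, and consider

$$G(x)=(x_1x_3-x_2x_4,\ x_1x_4+x_2x_3).$$

Then $\kappa=2$, $\mathcal M=\mathbf R^2$, $H(0)=0$, and $\operatorname{ind}H(\mu)=2$ for all $\mu\ne0$. So $\bar\mu=0$ is stable.

For $G(x)=(x_1x_2,\ x_3x_4)$, the origin is again the only multiplier with a positive semidefinite Hessian. But now $\mathcal M_*$ is the union of the two coordinate axes, and by Theorem 3.1 no compact set is stable. Hence being the only multiplier of index zero does not ensure stability.

**Example 4.4.** Let $a_1,\dots,a_5\in\mathbf R^2$ be the fifth roots of unity. Take $n=5$, $m=l=2$, and

$$f(x)=\tfrac12\|x\|^2,\qquad G(x)=\tfrac12\sum_{i=1}^5x_i^2a_i.$$

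Then $\kappa=2$, $\mathcal M=\mathbf R^2$ and $H(\mu)=\operatorname{diag}(1-\langle a_i,\mu\rangle)$. The multipliers with positive semidefinite Hessian form a regular pentagon, and the second-order sufficient condition holds in its interior. Under small right-hand side perturbations, the problem is a linear program in the variables $x_i^2$, and its dual solutions are multipliers lying in this pentagon.

The set $\mathcal M_*$ consists of the points violating at most one of the inequalities $\langle a_i,\mu\rangle\le1$. It is the solid five-pointed star obtained by extending the sides of the pentagon. By Theorem 3.1, this nonconvex star is the smallest stable set. Each of its points, including those with an indefinite Hessian, is a limit of unique multipliers at unique solutions of perturbed problems.

Finally, convexity of $N$ cannot be omitted from Theorem 3.1 when $m>n$. For $n=1$, $l=0$, $f(x)=x$ and $G(x)=(x,x)$, the set $\mathcal M_*$ is the segment joining $(1,0)$ and $(0,1)$. Its two endpoints already form a stable set, because any one active constraint supplies a multiplier at a perturbed solution.
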